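# Solving Extensive-Form Games with Square-Root Dependence on Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Tammelin, Burch, Johanson and Bowling showed that $T$ iterations of CFR$^+$ give a $2|\mathcal I|L\sqrt{k/T}$-Nash equilibrium of a zero-sum game with $|\mathcal I|$ information sets, at most $k$ actions per set, and payoff range $L$. Later methods converge at rate $1/T$, but their worst-case bounds are still linear in $|\mathcal I|$. We reduce this dependence to a square root by choosing the two players' step sizes against each other. A variant of CFR$^+$ with linear averaging has error $O(kd^2L\sqrt{|\mathcal I|}/T)$ in games of depth $d$. With an exponential update rule the error is at most $4L\sqrt{|\mathcal I|}\ln n/T$ at any depth, where $n$ is the number of sequences. Up to constant factors, both variants use the same memory and time per iteration as CFR$^+$. We also show that the square root is the limit of this analysis, and that it can be combined with a rate faster than $1/T$.

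## Introduction

Large imperfect information games are usually solved by walking the game tree repeatedly and updating a few numbers per action. Each walk is expensive, so the number of iterations determines which games are within reach.

CFR$^+$ is the algorithm of this kind that solved heads-up limit Texas hold'em (HULHE) [Bowling *et al.*, 2015]. Its guarantee is Theorem 3 of Tammelin *et al.* [2015], whose proof was repaired for alternating updates by Burch *et al.* [2019]. Later work on regret-matching has improved the dependence on $T$ to essentially $1/T$ in several settings [Farina *et al.*, 2023; Zhang *et al.*, 2025; Nguyen *et al.*, 2026].

The dependence on the size of the game has been harder to move. The best general bound we know is $O(L\ln|V|/T)$, where $|V|$ counts reduced pure strategies [Farina *et al.*, 2022; Fan *et al.*, 2024]. The quantity $\ln|V|$ can be of order $|\mathcal I|$, and the bound then says nothing until $T$ is of order $|\mathcal I|$. Moreover, $\ln|V|$ is the right measure of size for a single learner facing an adversary [Fan *et al.*, 2024; Soleymani *et al.*, 2026].

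In this paper we show that self-play can do quadratically better in the worst case. An information set may change its strategy quickly if the opponent's decisions leading to it change slowly. We give explicit step sizes that make this trade throughout an arbitrary game tree.

| Method | Error after $T$ iterations |
|---|---|
| CFR$^+$ | $2\lvert\mathcal I\rvert L\sqrt{k/T}$ |
| Best earlier bound, worst case | $O(L\lvert\mathcal I\rvert\ln k/T)$ |
| Theorem 1 | $32kd^2L\sqrt{\lvert\mathcal I\rvert}/T$ |
| Theorem 2 | $4L\sqrt{\lvert\mathcal I\rvert}\ln n/T$ |
| Theorem 4 | $\tilde O\big(L(\sqrt{\lvert\mathcal I\rvert}/T)^{9/8}\big)$ |

Here an *iteration* is one tree walk per player plus $O(n)$ operations on $O(n)$ stored real numbers, and $\tilde O$ hides logarithmic factors. Sampling methods and linear programming solvers have different costs, and we do not compare with them. Our theorems concern modified algorithms and make no new claim about CFR$^+$ itself.

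## Background

We consider finite two-player zero-sum games with perfect recall in which both players have a decision to make. Let $\mathcal I_p$ be the information sets of player $p$, and let $\mathcal I=\mathcal I_1\cup\mathcal I_2$. Each has at most $k$ actions, and neither player acts more than $d$ times in one play. For a state $h$, $I(h)$ is its information set and $\pi_c(h)>0$ is the product of the chance probabilities leading to it. We shift the payoffs into $[-L/2,L/2]$.

We use the sequence form [von Stengel, 1996]. A *sequence* of player $p$ is either the empty sequence $\varnothing_p$ or a pair $Ia$ of an information set and an action. There are $n_p$ of them, and $n=n_1+n_2\le k|\mathcal I|+2$. Let $s_p(h)$ be the last sequence of $p$ before $h$, and let $s(I)$ be the acting player's last sequence before $I$. Write $\mathrm{ch}(s)=\{I:s(I)=s\}$.

A behaviour strategy is represented by the vector $x$ whose entry $x_s$ is the product of its action probabilities along $s$. We write $x_I=x_{s(I)}$. Strategies are always averaged in this representation.

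Define matrices $C$ and $U$ by summing $\pi_c(h)$ and $\pi_c(h)u_1(h)$, respectively, over the terminal states with $s_1(h)=s$ and $s_2(h)=s'$. Then $|U_{ss'}|\le\frac L2C_{ss'}$. For any profile $z=(x,y)$ we have $x^\top Cy=1$, and player 1 expects $x^\top Uy$. The *gap* of $z$ is
$$\max_{x'}x'^\top Uy-\min_{y'}x^\top Uy'.$$
A profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium. One tree walk computes a product with $U$ or $U^\top$.

### Counterfactual Regret Minimization

CFR [Zinkevich *et al.*, 2007] and CFR$^+$ keep a table of values $Q(I,a)$. Given a vector $g$ indexed by one player's sequences, a CFR$^+$ *pass* visits that player's information sets, children first, and computes
$$q(I,a)=g_{Ia}+\sum_{I'\in\mathrm{ch}(Ia)}\gamma_{I'},\qquad Q(I,a)\leftarrow\big(Q(I,a)+q(I,a)-\gamma_I\big)^+.\tag{1}$$
The strategy $\sigma_I$ is proportional to $Q(I,\cdot)$. The baseline $\gamma_I$ is the mean of $q(I,\cdot)$ under the old strategy. The players alternate passes, using $g=Uy$ and $g=-U^\top x$, so that $q$ holds the counterfactual values.

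## A Cross-Balanced Approach

We first attach a number $b(I)$ to every information set. It depends on the tree and the chance probabilities but not on the payoffs, and it acts as an inverse step size.

### The Weights

Call an action $a$ at $I$ *final* if $\mathrm{ch}(Ia)$ is empty. Group the actions at $I$ into *branches*: the final actions, if any, form one branch, and every other action forms its own. Let $\kappa(I)$ be the number of branches, and set
$$m(I)=\min\Big\{1,\sum_{h\in I}\pi_c(h)\Big\},\qquad N_p=\sum_{I\in\mathcal I_p}m(I)\kappa(I),\qquad B=\sqrt{N_1}+\sqrt{N_2}.$$
Distinct non-final actions have distinct child information sets. Hence $N_p\le2|\mathcal I_p|$ and
$$B\le2\sqrt{|\mathcal I|}.$$

Working upwards, let $S(Ia)=m(I)+\sum_{I'\in\mathrm{ch}(Ia)}S(I')$, and let $S(I)$ be the sum of $S(Ia)$ over one action from each branch. Working downwards, let $\xi_{\varnothing_p}=1$ and $\xi_{Ia}=\xi_{s(I)}S(Ia)/S(I)$.

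Let $e(h,a)$ be the probability that, after action $a$ at $h$, the game ends with no further move by either player. For a sequence $s=Ia$ of player $p$, define
$$r_s=\sum_{\substack{h:\ \text{opponent acts at }h\\ s_p(h)=s}}\pi_c(h)\max_{a'}\ \xi_{I(h)a'}\,e(h,a'),\qquad w_s=\frac{m(I)}{\sqrt{N_p}\,\xi_s}+\sqrt{N_{-p}}\;r_s.$$
Finally, let
$$b(I)=\max_a\Big(w_{Ia}+\sum_{I'\in\mathrm{ch}(Ia)}b(I')\Big).$$

The numbers $\xi$ adapt the balanced exploration strategies used for sampling and bandit feedback [Farina *et al.*, 2020; Bai *et al.*, 2022]. Bai *et al.* also divide a regularizer by such probabilities. What is new is the second term of $w_s$, which is built from the *opponent's* balanced strategy. It allows the opponent's first term to be scaled down by a square root.

### The Cross-Balanced CFR$^+$ Algorithm

Cross-balanced CFR$^+$ makes two changes to CFR$^+$.

First, each information set has a radius $\beta_I=2kdL\,b(I)$. The table starts at any nonnegative values with $\|Q(I,\cdot)\|_2=\beta_I$, which define $(x^0,y^0)$. In (1), the baseline $\gamma_I$ is the unique number that preserves this norm.

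Second, player 2 extrapolates. On iteration $t$, player 1 makes a pass with $g=Uy^{t-1}$ to obtain $x^t$. Player 2 then makes a pass with $g=-U^\top(2x^t-x^{t-1})$ to obtain $y^t$.

Both changes have precedents. Norm-controlling baselines appear in Liu *et al.* [2022] and Zhang *et al.* [2025]. The extrapolation is that of Chambolle and Pock [2016], and Gao *et al.* [2021] analysed it with increasing weights. Our improvement comes from the radii.

**Theorem 1** *After $T$ iterations of cross-balanced CFR$^+$, the linearly weighted average $\frac{2}{T^2+T}\sum_{t=1}^Tt\,(x^t,y^t)$ has gap at most*
$$\frac{16kd^2LB}{T+1}\le\frac{32kd^2L\sqrt{|\mathcal I|}}{T+1}.$$

All proofs are collected after the conclusion.

The factor $kd^2$ comes from the Euclidean geometry of regret-matching$^+$. It disappears under the *exponential rule*, which is the local form of a dilated entropy step [Hoda *et al.*, 2010]. This rule omits the clipping in (1), plays $\sigma_I(a)=\exp(Q(I,a)/\beta_I)$, and chooses $\gamma_I$ so that these probabilities sum to one.

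Let $z^\circ$ be the profile that plays each action $a$ at $I$ in proportion to the number of sequences extending $Ia$, counting $Ia$ itself.

**Theorem 2** *Run the algorithm from $z^\circ$ with the exponential rule and $\beta_I=L\,b(I)/2$. The uniform average of the first $T$ profiles has gap at most*
$$\frac{LB\ln(n_1n_2)}{T}\le\frac{4L\sqrt{|\mathcal I|}\,\ln n}{T}.$$

Both proofs construct divergences $D_1,D_2$ satisfying
$$|(x-x')^\top U(y-y')|\le D_1(x,x')+D_2(y,y'),\tag{2}$$
and then bound the gap by their size divided by $T$. No choice of one regularizer per player can make this argument beat the square root.

To state this, let $G_M$ be the following game. Player 2 selects one of $M$ options by binary moves. Player 1 sees the option and then chooses a payoff of $L/2$ or $-L/2$. This game has $2M-1$ information sets.

**Theorem 3** *Let $M\ge4$ be a perfect square. In $G_M$, let $D_1,D_2$ be Bregman divergences of differentiable convex functions on the fully mixed strategies, and suppose they satisfy (2). Then for every fully mixed $(x^0,y^0)$,*
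$$\sup_{x,y}\big(D_1(x,x^0)+D_2(y,y^0)\big)\ge L\sqrt M/16.$$

This is a form of the familiar obstacle to regularizing a cube, which Sherman [2017] avoids for box-simplex games by using a joint regularizer. It limits the method and is not a lower bound for all algorithms.

For matrix games, Karmarkar *et al.* [2025; 2026] reach gap $\epsilon$ with $\tilde O(\epsilon^{-8/9})$ and then $\tilde O(\epsilon^{-2/3})$ matrix-vector products, while storing a low-rank model of the payoffs. Our weights carry the first of these exponents to all game trees, keeping both the square root and the memory bound.

**Theorem 4** *For $0<\epsilon\le L$, a deterministic algorithm finds a profile with gap at most $\epsilon$ in $\sqrt{|\mathcal I|}\,(L/\epsilon)^{8/9}\,\mathrm{polylog}(nL/\epsilon)$ iterations, storing $O(n)$ real numbers.*

The long proximal steps, the bisection and the Frobenius norm argument in this proof follow Karmarkar *et al.* [2025]. We use conjugate gradients in place of their stored model. Trees also require an outer loop that adds entropy weighted by the opponent's reach, a regularizer of the kind used by Liu *et al.* [2024].

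### Engineering Details

**Setup** One tree walk computes $m$, and a second computes $e$ and $r$. The remaining weights take $O(n)$ time.

**Time and Space** Theorems 1 and 2 need one table beyond those of CFR$^+$, holding player 1's previous strategy. The norm-preserving baseline can be found in time linear in the number of actions [Zhang *et al.*, 2025]. The exponential baseline has a closed form.

**Precision** All bounds assume exact arithmetic, as the bound for CFR$^+$ does. This matters most in Theorem 4, because rounding can slow conjugate gradients.

## Worked Examples

We report no experiments. Two examples show the scale of the bounds.

First, let a fair coin choose between $G_M$ and a copy with the players exchanged. Each player has at least $2^M$ reduced pure strategies, so the earlier bound is of order $LM/T$. Theorem 2 gives $O(L\sqrt M\ln M/T)$. Here $m(I)=1/2$ everywhere, so the gain comes from cross-balancing alone.

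Second, consider HULHE with four bets per round. There are $8+70+630+5670=6378$ betting sequences at which a player acts, and for each of them the probabilities of the deals sum to one. Hence $N_1+N_2\le3\cdot6378$ and $B<196$. Since $n_p<10^{15}$, Theorem 2 gives a gap below $1.4\times10^4\,L/T$. The bound of Tammelin *et al.* exceeds $3\times10^{14}\,L/\sqrt T$. In this game much of the difference is due to the factor $m$.

## Conclusion

Choosing each player's step sizes against the other's reduces the worst-case number of iterations from linear in the number of information sets to its square root, up to a logarithm, at the per-iteration cost of CFR$^+$. On particular trees $\ln|V|$ can still be smaller than $B$. It remains open whether joint regularizers or other methods can lower the exponent $1/2$ on every tree.

## Proofs

Sums involving weights run over nonempty sequences.

**Lemma 1** *For each player $p$, $\sum_{I\in\mathrm{ch}(\varnothing_p)}b(I)\le B$.*

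**Proof** The recursion for $b$ is a best response computation, so the sum equals $\max_x\sum_sw_sx_s$ over strategies $x$ of $p$. Fix $x$.

We claim that the sum of $m(I')x_{I'a}/\xi_{I'a}$ over all sequences at or below $I$ is $x_IS(I)/\xi_{s(I)}$. By induction that sum equals $\sum_ax_{Ia}S(Ia)/\xi_{Ia}$, and $S(Ia)/\xi_{Ia}=S(I)/\xi_{s(I)}$, which proves the claim. The values $S(I)$ for $I\in\mathrm{ch}(\varnothing_p)$ add to $N_p$. So the first term of $w$ contributes exactly $\sqrt{N_p}$.

Now let $p$ play $x$. Let the opponent choose the branch containing $a$ at $I$ with probability $S(Ia)/S(I)$, dividing the final branch arbitrarily. Take an opponent state $h$ and an action $a$. The probability of reaching $h$ and choosing the branch of $a$ is $x_{s_p(h)}\pi_c(h)\xi_{I(h)a}$.

Given this event, the opponent never moves again with probability at least $e(h,a)$. Indeed, this is certain if $a$ is final, and otherwise the branch consists of $a$ alone. Thus
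$$x_{s_p(h)}\pi_c(h)\max_a\xi_{I(h)a}e(h,a)\le\Pr[\text{the opponent's last move is at }h].$$
These events are disjoint, so $\sum_sr_sx_s\le1$. The second term of $w$ therefore contributes at most $\sqrt{N_{-p}}$. □

**Lemma 2** *Let $(\bar x,\bar y)$ be a profile, and let $\alpha\ge0$ be a vector on the sequences of both players that vanishes on the empty sequences. If $|x_s-x'_s|\le\alpha_s\sqrt{\bar x_s}$ and $|y_{s'}-y'_{s'}|\le\alpha_{s'}\sqrt{\bar y_{s'}}$ for all $s,s'$, then*
$$|(x-x')^\top U(y-y')|\le\frac L4\sum_sw_s\alpha_s^2,$$
*where the sum is over both players.*

**Proof** The left side is at most $\frac L4\sum_{s,s'}C_{ss'}\cdot2\sqrt{\bar x_s\bar y_{s'}}\,\alpha_s\alpha_{s'}$. Group the terminal states by the last move $(h,a)$ made by either player. Each group has total chance weight $\pi_c(h)e(h,a)$. Terminal states preceded by no such move contribute zero.

Suppose player 1 acts at $h$, so that $s=I(h)a$ and $s'=s_2(h)$. Apply
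$$2\sqrt{\bar x_s\bar y_{s'}}\,\alpha_s\alpha_{s'}\le\frac{\bar y_{s'}}{\sqrt{N_1}\,\xi_s}\alpha_s^2+\sqrt{N_1}\,\xi_s\bar x_s\,\alpha_{s'}^2,$$
and sum over these groups.

The quantity $\sum_{h\in I}\pi_c(h)\bar y_{s_2(h)}$ is the probability of reaching $I$ when player 1 plays towards it, so it is at most $m(I)$. Hence $\alpha_{Ia}^2$ receives a coefficient of at most $m(I)/(\sqrt{N_1}\xi_{Ia})$. Since $\sum_a\bar x_{I(h)a}\le1$, the coefficient of $\alpha_{s'}^2$ is at most $\sqrt{N_1}\,r_{s'}$.

By symmetry, the groups in which player 2 moves last are covered by the remaining terms of $w$. □

**Level weights** Call $v\ge0$ *level*, with radii $\beta$, if $v_{Ia}+\sum_{I'\in\mathrm{ch}(Ia)}\beta_{I'}=\beta_I$ for all $Ia$. This is the structure behind the dilatable global entropy of Farina *et al.* [2021]. Induction gives, for every profile $u$,
$$\sum_{s\text{ extending }Ia}v_su_s=\beta_Iu_{Ia}.\tag{3}$$
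In particular, each player's part of $\sum_sv_su_s$ is independent of $u$. We call it that player's *mass*.

Let $u$ have behaviour $\tau$, and let $z$ be fully mixed with behaviour $\sigma$. Expanding the logarithm along each sequence and using (3) gives
$$K_v(u,z):=\sum_sv_su_s\ln\frac{u_s}{z_s}=\sum_I\beta_Iu_I\,\mathrm{KL}(\tau_I\|\sigma_I).\tag{4}$$
Set $\hat w_{Ia}=b(I)-\sum_{I'\in\mathrm{ch}(Ia)}b(I')$. Then $\hat w\ge w$ is level with radii $b$, and both its masses are at most $B$ by Lemma 1.

**Divergences** For regret-matching$^+$, let $E(\tau,\sigma)=\|\tau\|_2-\langle\tau,\sigma\rangle/\|\sigma\|_2$, which lies in $[0,1]$. For the exponential rule, let $E=\mathrm{KL}$. For strategies $x,x'$ of player $p$ with behaviours $\tau,\sigma$, define
$$D_p(x,x')=\sum_{I\in\mathcal I_p}\beta_Ix_IE(\tau_I,\sigma_I).$$
The behaviour of an iterate is always the one stored in the table. Write $D=D_1+D_2$.

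**Lemma 3** *If a pass with vector $g$ changes $x$ to $x^+$, then for every strategy $u$,*
$$\langle g,u-x^+\rangle\le D_p(u,x)-D_p(u,x^+)-D_p(x^+,x).$$
*Equality holds under the exponential rule.*

**Proof** Under either rule, $\beta_IE(\tau,\sigma_I)$ is a function of $\tau$ alone minus $\langle\tau,Q(I,\cdot)\rangle$. Let $Q'$ be the new table. Then
$$D_p(u,x)-D_p(u,x^+)=\sum_{Ia}u_{Ia}\big(Q'(I,a)-Q(I,a)\big)\ge\sum_{Ia}u_{Ia}\big(q(I,a)-\gamma_I\big).$$
The baselines telescope, so the right side is $\langle g,u\rangle$ minus a constant independent of $u$. Equality holds for $u=x^+$, which gives no weight to clipped actions, and it holds for all $u$ when there is no clipping. Subtract the case $u=x^+$. □

The next lemma is the standard primal-dual argument [Chambolle and Pock, 2016; Gao *et al.*, 2021].

**Lemma 4** *Suppose (2) holds, and let $0=\omega_0<\omega_1\le\dots\le\omega_T$. The $\omega$-weighted average of the profiles $z^t=(x^t,y^t)$ has gap at most*
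$$\frac{2}{\sum_t\omega_t}\max_u\sum_{t=1}^T(\omega_t-\omega_{t-1})D(u,z^{t-1}).$$

**Proof** For $u=(x,y)$ and $z=(x',y')$, let $\Phi(u,z)=D(u,z)+(x-x')^\top U(y-y')$. By (2), $0\le\Phi\le2D$. Adding Lemma 3 for the two passes gives
$$\begin{aligned}x^\top Uy^t-(x^t)^\top Uy\le{}&D(u,z^{t-1})-D(u,z^t)-D(z^t,z^{t-1})\\&+(x-x^t)^\top U(y^t-y^{t-1})+(x^t-x^{t-1})^\top U(y-y^t)\\={}&\Phi(u,z^{t-1})-\Phi(u,z^t)-\Phi(z^t,z^{t-1}).\end{aligned}$$
Drop the last term, multiply by $\omega_t$, sum by parts, and maximize over $u$. □

**Proof of Theorem 1** Take distributions $\tau,\sigma$ on at most $k$ actions, and put $c=\|\tau\|_2/\|\sigma\|_2$. Then $\|\tau-c\sigma\|_2^2=2\|\tau\|_2E(\tau,\sigma)$ and $|1-c|\le\|\tau-c\sigma\|_1$. Therefore
$$\|\tau-\sigma\|_1^2\le4\|\tau-c\sigma\|_1^2\le8kE(\tau,\sigma).$$

Now let $x,x'$ have behaviours $\tau,\sigma$, and put $\delta_I=\|\tau_I-\sigma_I\|_1$. For $1\le j\le d$, let $x^{(j)}$ follow $\tau$ before the player's $j$th decision and $\sigma$ after it. At the $j$th decision it plays the distribution $|\tau_I-\sigma_I|/\delta_I$, or anything if $\delta_I=0$. Let $\bar x=\frac1d\sum_jx^{(j)}$.

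For a sequence $s$ through $I_1,\dots,I_l$, telescoping the product and applying Cauchy–Schwarz gives
$$|x_s-x'_s|\le\sum_{j\le l}\delta_{I_j}x_s^{(j)}\le\alpha_s\sqrt{\bar x_s},\qquad\text{where }\ \alpha_s^2=d\sum_{j\le l}\delta_{I_j}^2x_s^{(j)}.$$
By (3),
$$\sum_s\hat w_s\alpha_s^2=d\sum_Ib(I)x_I\delta_I^2\le8kd\sum_Ib(I)x_IE(\tau_I,\sigma_I)=\frac4LD_1(x,x').$$
The same holds for player 2, so Lemma 2 gives (2).

By (3) again, the terms $b(I)x_I$ over one player's $j$th decisions sum to at most $B$. Since $E\le1$, we always have $D\le2kdL\cdot2dB$. Lemma 4 with $\omega_t=t$ bounds the gap by $8kd^2LB\cdot2/(T+1)$. □

**Proof of Theorem 2** We use the standard inequality
$$t\ln t-t+1\ge\frac{3(t-1)^2}{2(t+2)}\qquad(t\ge0).$$
The difference of the two sides vanishes with its derivative at $t=1$, and its second derivative is $1/t-27/(t+2)^3\ge0$.

Given profiles $u$ and $z$, with $z$ fully mixed, put $\bar z=(u+2z)/3$ and $\alpha_s=|u_s-z_s|/\sqrt{\bar z_s}$. Then
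$$\alpha_s^2\le2\big(u_s\ln(u_s/z_s)-u_s+z_s\big).$$
Masses do not depend on the profile, so (4) gives $\sum_s\hat w_s\alpha_s^2\le2K_{\hat w}(u,z)=\frac4LD(u,z)$. Lemma 2 now gives (2) whenever the second arguments are fully mixed, as all iterates are.

Let $\nu(s)$ count the sequences extending $s$. The profile $z^\circ$ plays $a$ at $I$ with probability at least $\nu(Ia)/\nu(s(I))$. Hence $z^\circ_s\ge1/n_p$ for each sequence of player $p$, and $D(u,z^\circ)\le\frac L2B\ln(n_1n_2)$. Apply Lemma 4 with $\omega_t=1$. □

**Proof of Theorem 3** Write $M=\mu^2$. In affine coordinates, player 1 chooses $\chi\in(-1,1)^M$, player 2 chooses a positive distribution $y$, and the payoff is $\frac L2\sum_i\chi_iy_i$. Let $\mathbf e_i$ denote the unit vectors.

Let $f_1=D_1(\cdot,x^0)$ and $f_2=D_2(\cdot,y^0)$ take values in $[0,\Omega_1]$ and $[0,\Omega_2]$. Their second differences satisfy
$$f_p(c+\eta)+f_p(c-\eta)-2f_p(c)=D_p(c+\eta,c)+D_p(c-\eta,c).$$

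Start at $\chi=0$ and set the coordinates one at a time to $\pm\frac12$ with independent fair signs. Each expected increment of $f_1$ is half an expected second difference, and the increments total at most $\Omega_1$. So for some $i$, some second difference of $f_1$ with step $\mathbf e_i/2$ is at most $2\Omega_1/M$.

Choose $i'\ne i$. For $|j|\le\mu$, let
$$y^{(j)}=\frac{\mathbf 1}{2M}+\frac{\mathbf e_i+\mathbf e_{i'}}4+j\,\frac{\mathbf e_i-\mathbf e_{i'}}{4\mu}.$$
The second differences of $f_2$ along this line, weighted by $\mu-|j|$, sum to $f_2(y^{(\mu)})+f_2(y^{(-\mu)})-2f_2(y^{(0)})\le2\Omega_2$. The weights sum to $M$, so one of these differences is at most $2\Omega_2/M$.

Apply (2) at these two points, once with both steps positive and once with both negative. Adding the results gives $2\cdot\frac{L}{16\mu}\le2(\Omega_1+\Omega_2)/M$, as required. □

**Notation for Theorem 4** Rescale so that $L=2$, and compute the weights with $m(I)=1$ for all $I$. Lemma 1 and the bound $B\le2\sqrt{|\mathcal I|}$ still hold.

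Take nonempty sequences $s$ of player 1 and $s'$ of player 2. The part of $C_{ss'}$ in which player 1 moves last is at most $r_{s'}/\xi_s$, and the rest is at most $r_s/\xi_{s'}$. These are the two cross terms of $w_sw_{s'}$. Together with $\xi\le1$, this gives
$$\hat w_s\hat w_{s'}\ge C_{ss'},\qquad \hat w\ge1/B.\tag{5}$$

Let $\Lambda=3+6\ln(n(B+1))$. Define the skew-symmetric map $F(x,y)=(Uy,-U^\top x)$, so that the gap of $z$ is $\max_u\langle Fz,u\rangle$.

Consider a regularizer $R(u)$ equal to $\sum_sv_su_s\ln u_s$ plus a linear function, where $v\ge\hat w$ is level with masses at most $3B$. Write $\|g\|_v=\max_s|g_s|/v_s$, and let $P(g)$ maximize $\langle g,u\rangle-R(u)$ over profiles. Since $R$ differs from $K_v(\cdot,z^\circ)$ by a linear function, Lemma 3 shows that one exponential pass per player computes $P(g)$, and that
$$\langle g,P(g)\rangle-R(P(g))=\langle g,u\rangle-R(u)+K_v(u,P(g)).\tag{6}$$

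Let $z_\lambda$ be a fixed point of $z\mapsto P(\lambda Fz)$, which exists by Brouwer's theorem. Define
$$\Gamma_\lambda(z)=R(z)+\max_u\big(\lambda\langle Fz,u\rangle-R(u)\big).$$
One iteration evaluates $\Gamma_\lambda(z)$. Taking $u=z_\lambda$ and using skew-symmetry and (6) shows that
$$\Gamma_\lambda(z)\ge K_v(z,z_\lambda).\tag{7}$$

**Lemma 5** *For every $s$, $|\ln P(g)_s-\ln P(g')_s|\le\Lambda\|g-g'\|_v$.*

**Proof** Put $\theta=\|g-g'\|_v$, let $\beta$ be the radii of $v$, and let $\Delta$ denote differences between the two passes. The baseline is a soft maximum of $q(I,\cdot)$. So by induction $|\Delta q(I,a)|$ and $|\Delta\gamma_I|$ are at most $\theta\beta_I$.

Index the decisions along $s$ by $1,\dots,l$. Then
$$\Delta\ln P_s=\sum_{j\le l}\frac{\Delta q_j-\Delta\gamma_j}{\beta_j}=\frac{\Delta q_l}{\beta_l}-\frac{\Delta\gamma_1}{\beta_1}+\sum_{j<l}\Big(\frac{\Delta q_j}{\beta_j}-\frac{\Delta\gamma_{j+1}}{\beta_{j+1}}\Big).$$
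Since $|\Delta q_j-\Delta\gamma_{j+1}|\le\theta(\beta_j-\beta_{j+1})$, the $j$th bracket has absolute value at most $2\theta(1-\beta_{j+1}/\beta_j)\le2\theta\ln(\beta_j/\beta_{j+1})$. All radii lie in $[1/B,3B]$, so the total is at most $2\theta(1+\ln(3B^2))\le\Lambda\theta$. □

**Lemma 6** *Given $J\ge1$, $0\le\lambda\le\sqrt J$ and a profile $z$, one can compute a profile $\tilde z$ in $O((1+\lambda^{2/3})\log^2(nJ))$ iterations such that $\Gamma_\lambda(\tilde z)\le1/J$ whenever $\lambda\|F(z_\lambda-z)\|_v\le1/(10\Lambda)$.*

**Proof** The procedure runs for a fixed number of steps, and we analyse it under the stated condition. Let $\bar z=P(\lambda Fz)$. By Lemma 5, $|\ln(z_\lambda/\bar z)|\le0.1$ in every coordinate.

Work on the nonempty sequences. Let $\mathcal T$ be the span of differences of profiles, let $W=\mathrm{diag}(\sqrt{\bar z_s/v_s})$, and let $\Pi$ be the orthogonal projection onto $W^{-1}\mathcal T$. With products taken coordinatewise, the optimality conditions for $P$ give
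$$v\ln\big(P(g)/\bar z\big)-(g-\lambda Fz)\perp\mathcal T.\tag{8}$$
Differentiating shows that $P$ has derivative $W\Pi W$ at $\lambda Fz$. So $\Pi$ can be applied in $O(n)$ time by differentiating a pass.

Let $\varphi=\ln$ on $[e^{-0.1},e^{0.1}]$, extended by its tangent lines. Then $|\varphi'-1|\le1/8$. For $f\in W^{-1}\mathcal T$, put $\zeta=\bar z+Wf$ and
$$G(f)=\Pi W\big(v\,\varphi(\zeta/\bar z)-\lambda F(\zeta-z)\big),\qquad X=\lambda\Pi WFW\Pi.$$
By (8), $G$ vanishes at $f^*=W^{-1}(z_\lambda-\bar z)$. The map $G(f)-(1-X)f$ is $\frac18$-Lipschitz in the Euclidean norm. Also $\|(1-X)^{-1}\|\le1$, because $X$ is skew-symmetric.

It follows that the correction $c=(1-X)^{-1}G(f)$ is within $\frac18\|f-f^*\|$ of $f-f^*$. Subtracting from $f$ an approximation of $c$ with relative error $\frac14$ therefore at least halves $\|f-f^*\|$.

We approximate $c$ by conjugate gradients on $(1+X^\top X)c=(1+X)G(f)$, which stores a constant number of vectors. After $j$ steps from zero, the relative error in the energy norm is at most the largest absolute value, on the spectrum, of any polynomial of degree at most $j$ that equals 1 at 0. We treat large eigenvalues separately, as in Axelsson and Lindskog [1986]. By (5),
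$$\operatorname{tr}X^\top X\le2\lambda^2\sum_{s,s'}\frac{C_{ss'}^2\bar z_s\bar z_{s'}}{v_sv_{s'}}\le2\lambda^2\sum_{s,s'}C_{ss'}\bar z_s\bar z_{s'}\le2\lambda^2.$$
So at most $2\lambda^{2/3}$ eigenvalues of $1+X^\top X$ exceed $1+\lambda^{4/3}$. Place a root at each of them. The resulting factors are bounded by 1 on $[1,1+\lambda^{4/3}]$. Multiply them by the Chebyshev polynomial for that interval. Since the condition number is at most $1+2\lambda^2$, Euclidean relative error $\frac14$ takes $O((1+\lambda^{2/3})\log(2+\lambda))$ steps.

Start at $f=0$, make $O(\log(nJ))$ corrections, and return $\tilde z=P(\lambda F\zeta)$. The quantities $\|f^*\|$, $\|W\|$, $1/v_s$ and $\lambda$ are polynomially bounded in $nJ$, and the entries of $F$ lie in $[-1,1]$. So $\zeta$, and by Lemma 5 also $\tilde z$, can be brought within any fixed inverse polynomial of $z_\lambda$. The optimality of $\tilde z$ then gives
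$$\Gamma_\lambda(\tilde z)\le\max_u\lambda\langle F(\tilde z-\zeta),u-\tilde z\rangle\le\lambda n\|\tilde z-\zeta\|_1\le1/J.\qquad\square$$

**Proof of Theorem 4** For a profile $z=(x,y)$, let $\rho(z)=(Cy,C^\top x)$. This vector is level: its radius at $I$ is the probability that chance and the opponent reach $I$. Its masses are at most 1.

Define the metric
$$H(u,z)=\Big(\sum_s\hat w_s(\sqrt{u_s}-\sqrt{z_s})^2\Big)^{1/2}.$$
The inequality $\ln t\le t-1$, with $t=\sqrt{z_s/u_s}$, gives $H^2\le K_{\hat w}$.

Let $u,z,o$ be profiles. By (5), Cauchy–Schwarz and the triangle inequality,
$$|F(u-z)|_s\le\sqrt{\hat w_s}\,H(u,z)\big(\sqrt{\rho_s(u)}+\sqrt{\rho_s(z)}\big),\qquad\sqrt{\rho_s(u)}\le\sqrt{\rho_s(o)}+\sqrt{\hat w_s}\,H(u,o).$$
Hence, whenever $v\ge\hat w+\rho(o)$,
$$\|F(u-z)\|_v\le H(u,z)\big(1+H(u,o)+H(z,o)\big).\tag{9}$$

*The algorithm.* Fix an integer $J\ge1$, and let $\bar\lambda=\sqrt J/(210\Lambda^2)$. Run $\lceil B\rceil$ phases. Each has an anchor $o$, initially $z^\circ$. A phase sets $\bar w=\hat w+\rho(o)$ and $z^0=(Bo+z^\circ)/(B+1)$. For $i=1,\dots,J$ it then does the following.

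1. Use the regularizer $R_i(u)=K_{\bar w}(u,z^{i-1})+K_{\hat w}(u,o)/J$. Its weight is $v=\bar w+\hat w/J$, with masses at most $2B+1\le3B$.
2. Say that $\lambda$ *succeeds* if Lemma 6, with $z=z^{i-1}$, returns a profile with $\Gamma_\lambda\le1/J$. The value 0 always succeeds. If $\bar\lambda$ succeeds, take $\lambda_i=\bar\lambda$. Otherwise bisect until a successful $\lambda_i$ is within $1/J$ of a failing $\lambda'\le\bar\lambda$.
3. Let $\tilde z^i$ be the profile returned for $\lambda_i$, and set $z^i=P(\lambda_iF\tilde z^i)$.

With $g=\sum_i\lambda_iF\tilde z^i$, the next anchor $o^+$ maximizes $\langle g,u\rangle-2K_{\hat w}(u,o)$. The output is the average of all $\tilde z^i$ from all phases, weighted by $\lambda_i$.

*A bound over all phases.* Success and (6) imply, for every profile $u$,
$$\lambda_i\langle F\tilde z^i,u\rangle+R_i(\tilde z^i)\le\frac{1+K_{\hat w}(u,o)}J+K_{\bar w}(u,z^{i-1})-K_{\bar w}(u,z^i).$$
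The choice of $z^0$ gives $K_{\hat w}(u,z^0)\le K_{\hat w}(u,o)+2$ and $K_{\rho(o)}(u,z^0)\le2\ln(n(B+1))$. Summing over the phase,
$$\langle g,u\rangle-2K_{\hat w}(u,o)+\sum_iR_i(\tilde z^i)\le3+2\ln(n(B+1)).$$
This holds in particular at $u=o^+$. So by (6) it remains true for every $u$ when $2K_{\hat w}(u,o^+)$ is added on the left. The anchor terms now telescope, and $2K_{\hat w}(u,z^\circ)\le4B\ln n$. Summing over all steps of all phases gives
$$\sum\lambda_i\langle F\tilde z^i,u\rangle+\sum R_i(\tilde z^i)\le\lceil B\rceil\Lambda.\tag{10}$$

*Half the steps are long.* The first sum in (10) is nonnegative when $u$ is an equilibrium, and each $R_i$ is nonnegative. So at least half of the $\lceil B\rceil J$ steps have $R_i(\tilde z^i)\le2\Lambda/J$. For such a step, $H(\tilde z^i,z^{i-1})^2\le2\Lambda/J$ and $H(\tilde z^i,o)^2\le2\Lambda$.

Suppose this step ended with a failing $\lambda'$. Since $|\langle Fz,u\rangle|\le2$ for all profiles, $\Gamma_{\lambda'}(\tilde z^i)\le3/J$. By (7), $H(\tilde z^i,z_{\lambda'})^2\le\Lambda/J$. Thus $H(z_{\lambda'},z^{i-1})\le3\sqrt{\Lambda/J}$, and both of these points are within $3\sqrt\Lambda$ of $o$. By (9),
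$$\lambda'\|F(z_{\lambda'}-z^{i-1})\|_v\le\bar\lambda\cdot\frac{21\Lambda}{\sqrt J}=\frac1{10\Lambda}.$$
Lemma 6 then says that $\lambda'$ succeeds, a contradiction. So $\lambda_i=\bar\lambda$ on at least half of the steps.

By (10), the output has gap at most $2\Lambda/(J\bar\lambda)=420\Lambda^3J^{-3/2}$. The run costs $\tilde O(BJ(1+\bar\lambda^{2/3}))=\tilde O(BJ^{4/3})$ iterations and stores a constant number of vectors. Taking $J=\lceil(420\Lambda^3/\epsilon)^{2/3}\rceil$ and undoing the rescaling proves the theorem. □
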